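# How much can random projection improve the SVM?

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) are sometimes more accurate after random projection, and this has been attributed to the reduced dimension. We determine how large this effect can be. Suppose that data with normalised margin $\gamma$ need, on average, $n$ Gaussian projections to remain separable. An SVM trained after projection then makes at most $2n$ leave-one-out errors on average. We show that the unprojected SVM, binary or multiclass, makes at most $2\sqrt n/\gamma$, where the classical margin bound is $1/\gamma^2$. For binary data the worst case, as $n\to\infty$ and $n\gamma^2\to0$, is
$$\frac{1+o(1)}{\gamma}\left(\sqrt{1+\frac{n}{\ln(1/(n\gamma^2))}}-1\right).$$
No choice of the regularisation parameter improves the order of the corresponding test error. In particular, there are distributions on which every SVM trained on $m$ examples has constant error, while four projections on average give error $O(1/m)$.

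## 1. Introduction

Two quantities are classically used to bound the error of an SVM: the margin $\gamma$ and the dimension $d$. With $m$ separable training examples the expected error is at most $\min(d,\gamma^{-2})/(m+1)$ (Vapnik, 1998).

Random projection lowers the dimension. Balcan et al. (2006) and Shi et al. (2012) showed that the margin survives about $\gamma^{-2}$ projections, up to a logarithmic factor. A particular dataset, however, may remain separable after far fewer. Shi et al. (2012) also reported that their projection-based one-parameter method was more accurate than the multiclass SVM of Crammer & Singer (2001) on a digit dataset, and conjectured that the lower dimension was responsible. This suggests a question. *If the data could have been projected to $n$ dimensions, how much does the SVM lose by not projecting them?*

We answer this question for separable data. The unprojected SVM always receives part of the benefit: its error is at most twice the geometric mean of the dimension bound $n/m$ and the margin bound $1/(\gamma^2m)$. Apart from a logarithmic factor, it receives no more than this in the worst case, however it is tuned. We find this logarithmic factor, and the leading constant for the binary hard margin SVM.

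Earlier analyses of the SVM through random projection follow the image of its own weight vector, and so need $n$ of order at least $\gamma^{-2}$. Here the projected data may be separated by any vector, and the results are of interest when $n\ll\gamma^{-2}$.

## 2. Motivation and Definitions

We treat binary and multiclass problems together.

**Definition 1 (Dataset and margin)** *An example is a finite nonempty set $Z$ of unit vectors in $\mathbb R^d$. A vector $w$ classifies it correctly if $\langle w,z\rangle>0$ for all $z\in Z$. The margin of a dataset $S=(Z_1,\dots,Z_m)$ is*
$$\gamma(S)=\max_{\|w\|=1}\ \min_{i}\ \min_{z\in Z_i}\langle w,z\rangle .$$

All datasets are assumed to have positive margin. A binary example $(x,y)$ is the single vector $yx/\|x\|$, so $\gamma(S)$ is the normalised margin. With $L$ classes, $(x,y)$ is the set of vectors
$$x\otimes(e_y-e_{y'})/(\sqrt2\,\|x\|),\qquad y'\ne y.$$
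Projecting these vectors is the one-parameter method of Shi et al. (2012). If their normalised multiclass margin is $\gamma_0$, then $\gamma(S)\ge\gamma_0/\sqrt{2L}$.

The *SVM* is the shortest $w$ with $\langle w,z\rangle\ge1$ for all vectors $z$ in $S$. Its norm is $1/\gamma(S)$. For multiclass data it is the hard margin machine of Crammer & Singer (2001). For binary data we also consider the soft margin SVM $w_C$, which minimises
$$\tfrac12\|w\|^2+C\sum_i(1-\langle w,z_i\rangle)_+,$$
and we write $w_\infty$ for the hard margin solution.

**Definition 2 (Leave-one-out errors)** *Example $i$ is a leave-one-out error of a learner if the learner misclassifies it after training on the other examples. $K(S)$ is the number of leave-one-out errors of the SVM.*

Consider a learner that ignores the order of its sample. By exchangeability, its expected test error after $m$ i.i.d. examples is its expected number of leave-one-out errors on $m+1$ examples, divided by $m+1$.

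**Definition 3 (Projection number)** *Let $R_n$ consist of the first $n$ rows of an infinite matrix with $d$ columns and i.i.d. $\mathcal N(0,1)$ entries. Let $N(S)$ be the least $n\ge1$ for which $R_nS$ is linearly separable. The projection number of $S$ is $\nu(S)=\mathbb E\,N(S)$. The projected SVM trains an SVM $v$ on $R_{N(S)}S$ and returns $R_{N(S)}^\top v$.*

The projected SVM makes at most $2\nu(S)$ leave-one-out errors on average (Lemma 4). The following counter-example shows that the unprojected SVM has no bound in terms of $\nu(S)$ alone.

Take $\kappa,\eta>0$ with $\eta^2(5+\kappa)<1$, and put $\beta=\sqrt{1+\kappa}$ and $\rho=\sqrt{1-\eta^2(2+\kappa)}$. For orthonormal vectors $u,f,e,e_1,\dots,e_k$, let $X(k,\kappa,\eta)$ be the binary dataset of unit vectors
$$z_\pm=\pm\rho u+\eta(f-\beta e),\qquad z_i=\frac{e+\sqrt\kappa\,e_i}{\beta}\quad(1\le i\le k).\tag{1}$$
For small $\kappa$ the data lie close to a three-dimensional subspace, and a few projections suffice. An unseen $z_i$ is classified correctly only if the weight on $e$ is positive. For small $\eta$, however, the nearly opposite points $z_\pm$ make such a weight expensive. The SVM instead fits each observed $z_i$ through its private coordinate $e_i$. Memorisation through private noise coordinates is a known failure mode of minimum norm classifiers (see Sagawa et al., 2020).

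### 2.1. Earlier bounds

The classical bound is $K(S)\le\min(d,\gamma(S)^{-2})$ (Vapnik, 1998). When only the margin is known, the resulting rate is minimax optimal (Hanneke & Kontorovich, 2019). The high probability bounds of Grønlund et al. (2020) and Hanneke & Kontorovich (2026) therefore also scale as $\gamma^{-2}$. Sabato et al. (2013) refine this term using the covariance spectrum. Vapnik & Chapelle (2000) bound $K(S)$ through the distance from each support vector to a constrained span of the others, and our Lemma 10 is in the same spirit.

The closest work is that of Kabán & Durrant (2017). They bound the error of an unprojected classifier by a term of order $\sqrt{n/m}$ plus a term measuring how often projection to $n$ dimensions flips that classifier's predictions. For the support vectors of an SVM, the flipping probability is close to $1/2$ when $n\ll\gamma^{-2}$. By comparing upper bounds, they also find it plausible that projection can improve generalisation. In ridge regression the opposite conclusion is known: under a Gaussian universality ansatz, more random features are always better once the penalty is tuned (Simon et al., 2024).

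The number of projections needed for separability is governed by the statistical dimension of a cone (Amelunxen et al., 2014; Bandeira et al., 2017). To our knowledge, this quantity has not been related to the error of the unprojected SVM.

## 3. Errors With and Without Projection

In this section we state the main results and prove the lower bounds. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Throughout, $g$ is a standard Gaussian vector and $\Phi$ is the standard normal distribution function.

We begin with the simpler case of the projected SVM, where the usual support vector count applies.

**Lemma 4 (Projected SVM)** *The projected SVM makes at most $2N(S)$ leave-one-out errors, and hence at most $2\nu(S)$ in expectation.*

**Proof of Lemma 4.** Write $N=N(S)$. If $N\ge2$, the origin lies in the convex hull of the vectors of $R_{N-1}S$. By Carathéodory's theorem, at most $N$ examples witness this. Removing any other example leaves $N$ unchanged.

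The SVM on $R_NS$ is a nonnegative combination of tight constraint vectors, and at most $N$ of these are needed. Removing an example outside both groups changes neither $N$ nor the SVM, so that example is classified correctly. ∎

We next recall some standard facts about a polyhedral cone $A$ and its dual $A^*=\{h:\langle h,a\rangle\ge0\text{ for all }a\in A\}$. Let $T_A(x)$ be the point of $A$ nearest to $-x$.

- The point of $A^*$ nearest to $x$ is $x+T_A(x)$. The vector $T=T_A(x)$ is characterised by $T\in A$, $x+T\in A^*$ and $\langle T,x+T\rangle=0$.
- We have $\|T_A(x)\|=\max\{\langle -x,a\rangle:a\in A,\ \|a\|\le1\}$.
- The map $T_A$ is 1-Lipschitz. For almost every $x$, $-DT_A(x)$ is the orthogonal projector onto the span of the smallest face of $A$ containing $T_A(x)$.

The *statistical dimension* $\delta(A)=\mathbb E\|T_A(g)\|^2$ is therefore monotone in $A$. Gaussian integration by parts gives
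$$\delta(A)=\mathbb E\,\mathrm{dist}^2(g,A^*)=\mathbb E\,\mathrm{tr}(-DT_A(g)).\tag{2}$$

**Lemma 5 (Projection number and statistical dimension)** *If $A$ is the cone generated by the vectors of $S$, then $\nu(S)=\delta(A)+\frac12$.*

**Proof of Lemma 5.** This is a standard consequence of the conic kinematic formula (Amelunxen et al., 2014, Fact 2.1 and Proposition 2.4). The intrinsic volumes $v_j$ of $A$ satisfy $\delta(A)=\sum_jjv_j$. Since $A$ is not a subspace, a uniformly random subspace of codimension $n$ meets $A\setminus\{0\}$ with probability $2(v_{n+1}+v_{n+3}+\cdots)$.

Applied to $\ker R_n$, this probability is $\Pr(N(S)>n)$. The case $n=0$ gives $\sum_{j\text{ odd}}v_j=\frac12$. Summing over $n\ge0$ gives $\nu(S)=\sum_j2\lceil j/2\rceil v_j=\delta(A)+\frac12$. ∎

For real $n\ge1$ and $\gamma\in(0,1]$ define
$$\ell=\ln\Big(\mathrm e+\frac1{n\gamma^2}\Big),\qquad\lambda=\frac n\ell,\qquad H=H(n,\gamma)=\frac{\sqrt{1+\lambda}-1}{\gamma}.$$
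Thus $\gamma H$ is the positive root of $\kappa(2+\kappa)=\lambda$. We will use the elementary estimates
$$\gamma H\asymp\min(\lambda,\sqrt\lambda)\ge\frac1\ell,\qquad\gamma H\le\sqrt\lambda\le\sqrt n,\qquad\exp(-\ell/2)\le\gamma\sqrt n.\tag{3}$$

**Theorem 6 (Unprojected SVM)** *Every binary or multiclass dataset with $\gamma(S)\ge\gamma$ and $\nu(S)\le n$ satisfies*
$$K(S)\le\frac{2\sqrt n}{\gamma}\qquad\text{and}\qquad K(S)\lesssim H(n,\gamma).$$

The proof is given in Section 4. No projection is performed in this theorem. The bound involves neither $d$, nor $m$, nor the number of classes, except through $n$ and $\gamma$.

To show that it is tight, we analyse the counter-example.

**Lemma 7 (Counter-example)** *The dataset $X=X(k,\kappa,\eta)$ has the following properties.*

*(a) $1/\gamma(X)\le1/\eta+2(1+\kappa)$.*

*(b) $\nu(X)\le\frac72+q^2\kappa(2+\kappa)+\frac k2\exp(-q^2/2)$ for every $q\ge0$.*

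*(c) If $k\le\kappa/\eta$, then $K(X)\ge k$.*

*(d) Let $k\le\kappa/(2\eta)$. Take any nonempty sample from $X$, with repetitions, of which at least two thirds are copies of $z_+$. For every $C\in(0,\infty]$, the vector $w_C$ misclassifies $z_+$, or $z_-$, or all the $z_i$ outside the sample.*

**Proof of Lemma 7.** (a) The vector $\beta e+(1/\eta+\beta^2)f$ has inner product $1$ with every point of $X$.

(b) Let
$$h=q\sqrt\kappa\,(e+\beta f)+\sum_i\max(\langle g,e_i\rangle,-q)\,e_i.$$
Then $\langle h,z_\pm\rangle=0$ and $\langle h,z_i\rangle\ge0$, so $h$ lies in the dual cone. For $\xi\sim\mathcal N(0,1)$ we have $\mathbb E(\xi-q)_+^2\le\frac12\exp(-q^2/2)$. Hence
$$\mathbb E\|h-g\|^2\le3+q^2\kappa(1+\beta^2)+\tfrac k2\exp(-q^2/2).$$
Now apply (2) and Lemma 5.

For (c) and (d), let $w=w_C$ be trained on any sample from $X$. The optimality conditions give
$$w=\alpha_+z_++\alpha_-z_-+\sum_i\alpha_iz_i$$
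with nonnegative coefficients. A coefficient is positive only if its point is in the sample and has score $\langle w,z\rangle\le1$. If the score is less than $1$ and $C<\infty$, the coefficient is $C$ times the multiplicity of the point.

Write $w_e=\langle w,e\rangle$, $w_f=\langle w,f\rangle$ and $s_\pm=\langle w,z_\pm\rangle$. Then
$$w_f=\eta(\alpha_++\alpha_-),\qquad w_e=\frac1\beta\sum_i\alpha_i-\beta w_f,\qquad\langle w,z_i\rangle=\frac{w_e}\beta+\frac{\kappa\alpha_i}{\beta^2}.$$
If $w_e\le0$, every unseen $z_i$ is misclassified. If $w_e>0$, the third identity gives $\alpha_i<\beta^2/\kappa$ for all $i$. The second then gives $w_f<k/\kappa$. Therefore
$$w_e>0\quad\Longrightarrow\quad s_++s_-=2\eta(w_f-\beta w_e)<2\eta k/\kappa.\tag{4}$$

(c) When $z_i$ is left out, the hard margin solution has $s_++s_-\ge2$. By (4) we have $w_e\le0$, so $z_i$ is an error.

(d) Suppose that $w_e$, $s_+$ and $s_-$ are all positive. By (4), both $s_+$ and $s_-$ are less than $1$. Thus $C<\infty$ and $\alpha_\pm=Cm_\pm$, where $m_\pm$ are the multiplicities of $z_\pm$. Since $m_+\ge2m_-$, $m_+>0$ and $\rho^2>3\eta^2$,
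$$s_-\le C\big[-\rho^2(m_+-m_-)+\eta^2(m_++m_-)\big]<0.$$
This is a contradiction. ∎

These datasets are asymptotically the worst possible, including the constant.

**Theorem 8 (Exact worst case)** *Let $K^*(n,\gamma)$ be the largest value of $K(S)$ over binary datasets with $\gamma(S)\ge\gamma$ and $\nu(S)\le n$. As $n\to\infty$ and $n\gamma^2\to0$,*
$$K^*(n,\gamma)=(1+o(1))\,H(n,\gamma).$$

**Proof of Theorem 8 (lower bound).** Fix $\epsilon\in(0,1)$. Take
$$\kappa=(1-\epsilon)\gamma H,\qquad\eta=(1+\epsilon)\gamma,\qquad k=\lfloor\kappa/\eta\rfloor.$$
By (3), $H\to\infty$ and $\gamma(1+\kappa)\to0$. So eventually the parameters are admissible, and Lemma 7(a) gives $\gamma(X)\ge\gamma$. Lemma 7(b) with $q^2=\ell$ gives
$$\nu(X)\le\tfrac72+(1-\epsilon)n+n/\sqrt\ell,$$
which is eventually at most $n$. By Lemma 7(c), $K^*\ge\lfloor\frac{1-\epsilon}{1+\epsilon}H\rfloor$. Let $\epsilon\to0$. The upper bound is proved in Section 4. ∎

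We now turn to test error. Let $\mathcal P(n,\gamma)$ be the class of distributions of binary examples, in any dimension, whose finite samples almost surely satisfy $\gamma(S)\ge\gamma$ and $\nu(S)\le n$. We allow $C$ to be chosen after training, with knowledge of the true test error.

**Theorem 9 (Gain from projection)** *Let $4\le n\le\gamma^{-2}$, and train on $m\ge1$ i.i.d. examples. Then*
$$\sup_{\mathcal P(n,\gamma)}\mathbb E\inf_{0<C\le\infty}\mathrm{err}(w_C)\ \asymp\ \sup_{\mathcal P(n,\gamma)}\mathbb E\,\mathrm{err}(w_\infty)\ \asymp\ \min\Big(1,\frac{H(n,\gamma)}m\Big).$$
*On the same class the projected SVM has expected error at most $2n/(m+1)$. Every learner has worst case expected error $\gtrsim\min(1,n/m)$.*

**Proof of Theorem 9.** The upper bounds follow from Theorem 6 and Lemma 4 by exchangeability.

For the lower bound on the tuned SVM, first suppose that $H\ge64$. Take
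$$\kappa=\gamma H/16,\qquad\eta=2\gamma,\qquad k=\lfloor H/64\rfloor\le\kappa/(2\eta).$$
By (3), $H\le\gamma^{-2}$, so $\gamma\le1/8$ and $\kappa\le1/(16\gamma)$. It follows that $\eta^2(5+\kappa)<1$ and, by Lemma 7(a), that $\gamma(X)\ge\gamma$. Lemma 7(b) with $q^2=\ell$ gives
$$\nu(X)\le\tfrac72+\tfrac n{16}+\tfrac n{128}\le n.$$
Every distribution on $X$ therefore belongs to $\mathcal P(n,\gamma)$.

Let $p=\min(1/24,k/(2m))$. Give mass $p$ to $z_-$, mass $p/k$ to each $z_i$, and mass $1-2p$ to $z_+$. By Markov's inequality, the hypothesis of Lemma 7(d) fails with probability at most $6p\le1/4$. When it holds, every $w_C$ has error at least $pU$, where $U\in[0,1]$ is the fraction of the $z_i$ that are unseen. Since $\mathbb EU\ge1-mp/k\ge1/2$,
$$\mathbb E\inf_C\mathrm{err}(w_C)\ge p/4\gtrsim\min(1,H/m).\tag{5}$$

If $H<64$, use two orthonormal points, one of mass $1/(2m)$. With probability at least $1/2$ this point is unseen, and then every $w_C$ gives it score zero. The expected error is at least $1/(4m)$.

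The last claim is the standard shattering argument. Put $j=\lfloor n\rfloor$ and label $j$ orthonormal points at random. The margin is at least $1/\sqrt j\ge\gamma$, and $j$ projections suffice. Give mass $\min(1/j,1/(2m))$ to each of $j-1$ points and the remainder to the last. Each of the $j-1$ points is unseen with probability at least $1/2$, and is then misclassified with probability at least $1/2$. ∎

For example, fix $m$, take $n=4$, and let $\gamma$ be small enough that $k\ge m$. By (5), the best tuned SVM has expected error at least $1/96$. On the same distribution the projected SVM uses at most four projections on average, and has expected error at most $8/(m+1)$.

## 4. Upper Bounds

The idea is that many leave-one-out errors force the cone of the data to have large statistical dimension.

Let $w$ be the SVM on $S$ and let $\hat w=w/\|w\|$. Let $w^{(i)}$ be the SVM without example $i$, and put $\Delta_i=w-w^{(i)}$. The optimality conditions give
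$$w=\sum_ja_j,\qquad a_j=\sum_{z\in Z_j}\alpha_{j,z}\,z,$$
where $\alpha_{j,z}\ge0$, and $\alpha_{j,z}>0$ only if $\langle w,z\rangle=1$. In particular $\sum\alpha_{j,z}=\|w\|^2$. We have
$$\langle\Delta_i,a_j\rangle\le0\quad(j\ne i),\qquad\langle\Delta_i,w\rangle\ge\|\Delta_i\|^2.\tag{6}$$
The first inequality holds because $w^{(i)}$ satisfies the constraints of example $j$. The second holds because $w^{(i)}$ is the shortest vector of a convex set containing $w$, so that $\langle w^{(i)},\Delta_i\rangle\ge0$.

For each leave-one-out error $i$, fix $z_i\in Z_i$ with $\langle w^{(i)},z_i\rangle\le0$. Then
$$\|\Delta_i\|\ge\langle\Delta_i,z_i\rangle\ge1.\tag{7}$$

Let $A$ be the cone generated by the data, and write $Q(p)=-\Phi^{-1}(p)$. We use two lemmas, which are proved at the end of this section.

**Lemma 10 (Dual basis)** *Suppose that $k\ge1$ leave-one-out errors have $\|\Delta_i\|\ge r>0$. Then there are vectors $b_1,\dots,b_k\in A$ and $b_1^*,\dots,b_k^*$ such that*
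$$\sum_jb_j=w,\qquad\sum_j\|b_j\|\le\|w\|^2,\qquad\langle b_i^*,b_j\rangle=\mathbf 1_{i=j},\qquad\|b_j^*\|\le\frac1r.$$

**Lemma 11 (Gaussian shift)** *Suppose in addition that $\gamma(S)\ge\gamma$ and $\nu(S)\le n$. Then*
$$k\,\Phi\Big(-\frac{\sqrt n}{\gamma rk}\Big)\le n.\tag{8}$$
*If $k>2n^{3/2}$, then also*
$$\langle\mathbb E\,T_A(g),\hat w\rangle\ge\gamma rk\,Q\big(2n^{3/2}/k\big)-\tfrac12.\tag{9}$$

**Proof of Theorem 6.** Assume that $K=K(S)\ge1$. By (7), both lemmas apply with $k=K$ and $r=1$. Each $b_j$ has norm at least $1$, which recovers the classical bound
$$K\le\|w\|^2\le\gamma^{-2}.\tag{10}$$
Put $x=\sqrt n/(\gamma K)$. By (8) and (10),
$$\Phi(-x)\le x\,\gamma\sqrt n\le x^2.$$
Since $\Phi(-1/2)>1/4$, we have $x>1/2$. This is the first claim.

The function $\Phi(-x)/x$ is decreasing, and equals $\exp(-(1+o(1))x^2/2)$ as $x\to\infty$. Hence $x\ge(1-o(1))\sqrt\ell$ as $n\gamma^2\to0$. Together with $x>1/2$, this gives
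$$K\lesssim\frac{\sqrt\lambda}\gamma\ \text{ always},\qquad K\le(1+o(1))\frac{\sqrt\lambda}\gamma\ \text{ as }n\gamma^2\to0.\tag{11}$$

By (3), it remains to show that $K\lesssim\lambda/\gamma$ when $\lambda<1$. In this case $n<\ell\le\ln(\mathrm e+\gamma^{-2})$, and $\lambda/\gamma\ge1/(\gamma\ell)\gtrsim\gamma^{-1/2}$. We may therefore assume that $K\ge2\gamma^{-1/2}$. By (10) we may also assume that $\gamma$ is below a small absolute constant.

Let $k=\lceil K/2\rceil$, and let $r$ be the $k$-th smallest value of $\|\Delta_i\|$ among the errors. Consider two distinct errors with $\|\Delta_i\|,\|\Delta_j\|\le r$, ordered so that $\langle w,z_i\rangle\ge\langle w,z_j\rangle$. Then
$$\langle\Delta_i,z_i-z_j\rangle\ge\langle w^{(i)},z_j\rangle-\langle w^{(i)},z_i\rangle\ge1.$$
So $A$ contains $k$ unit vectors at mutual distance at least $1/r$. Sudakov's inequality states that such vectors satisfy $\mathbb E\max_i\langle g,z_i\rangle\gtrsim\sqrt{\ln k}/r$ (Ledoux & Talagrand, 1991). The left side is at most $\sqrt{\delta(A)}\le\sqrt n$, and $\ln k\gtrsim\ell$. Thus $1/r\lesssim\sqrt\lambda$.

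At least $k$ errors have $\|\Delta_i\|\ge r$. Since $n/k\le\gamma^{1/4}$, inequality (8) gives $\sqrt n/(\gamma rk)\gtrsim\sqrt\ell$. Therefore $k\lesssim\sqrt\lambda/(\gamma r)\lesssim\lambda/\gamma$. ∎

To obtain the exact constant, we show that the two effects in this proof act in orthogonal directions.

**Proof of Theorem 8 (upper bound).** By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. In the first case $H\sim\sqrt\lambda/\gamma$, and (11) suffices.

In the second case $n=O(\ln(1/\gamma))$ and $\ell\sim2\ln(1/\gamma)$. We may assume that $K\ge H$. By (3) and Theorem 6, we then have $K=\gamma^{-1+o(1)}$. Put $\kappa=\gamma K$, and decompose
$$\bar T=\mathbb E\,T_A(g)=a\hat w+v,\qquad v\perp w.$$
By Jensen's inequality, $a^2+\|v\|^2\le n$. We bound both components from below. Fix $\epsilon\in(0,1/4)$, and let $r$ be the $\lceil\epsilon K\rceil$-th smallest value of $\|\Delta_i\|$ among the errors.

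*The component along $w$.* At least $(1-\epsilon)K$ errors have $\|\Delta_i\|\ge r$. The quantile in (9) is asymptotic to $\sqrt\ell$, so eventually
$$a+\tfrac12\ge(1-2\epsilon)\,\kappa r\sqrt\ell.\tag{12}$$
Since $a\le\sqrt n$, this also shows that $r\le\gamma^{-o(1)}$.

*A data point far from a small subspace.* Let $J=\mathbb E[-DT_A(g)]$. This matrix is positive semidefinite and has trace at most $n$, by (2). Since $-DT_A$ is an orthogonal projector, $\mathbb E\|DT_A(g)u\|^2=\langle u,Ju\rangle$ for every $u$.

Let $V$ be spanned by $v$ and the eigenvectors of $J$ with eigenvalue greater than $\gamma^{1-\epsilon}$. Then $\dim V\le1+n\gamma^{-1+\epsilon}$. Let $P$ be the orthogonal projector onto $V^\perp$.

The data are binary, so $a_i=\alpha_iz_i$. For every error, (6) gives $\alpha_i\langle\Delta_i,z_i\rangle\ge\|\Delta_i\|^2$. By (7) we get $1\le\alpha_i\le\gamma^{-2}$, and hence $\langle w,z_i\rangle=1$. By the pigeonhole principle, there is a set $I$ of $\gamma^{-1+o(1)}$ errors with $\|\Delta_i\|\le r$ whose multipliers differ by factors of at most $2$.

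Let $D$ and $Z$ be the matrices with columns $\Delta_i$ and $z_i$, for $i\in I$, and put $G=D^\top Z$. Its diagonal entries lie in $[1,r]$. By (6),
$$\sum_{j\in I,\,j\ne i}\alpha_j|G_{ij}|\le\alpha_iG_{ii}.$$
Each row of $G$ thus has absolute sum at most $3r$, and $\|G\|_F\le3r\sqrt{|I|}$.

Let $\Pi$ be the orthogonal projector onto $\{c\in\mathbb R^I:Zc\perp V\}$. This subspace has codimension at most $\dim V$, and $Z\Pi=PZ\Pi$. With $\sigma=\max_{i\in I}\|Pz_i\|$, we obtain
$$|I|-3r\sqrt{|I|\dim V}\ \le\ \mathrm{tr}(G\Pi)\ \le\ \|D\|_F\|PZ\|_F\ \le\ r\sigma|I|.$$
Since $r^2\dim V/|I|\le\gamma^{\epsilon-o(1)}$, it follows that
$$r\sigma\ge1-o(1).\tag{13}$$

*The component orthogonal to $w$.* Choose $z=z_i$ attaining $\sigma$, and put $u=Pz/\sigma$. Then $\langle u,z\rangle=\sigma$ and $\langle u,Ju\rangle\le\gamma^{1-\epsilon}$. Write $g=g'+\xi u$ with $g'\perp u$, and let
$$Y=\langle g'+T_A(g),z\rangle.$$
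Since $g+T_A(g)\in A^*$, we have $Y\ge-\sigma\xi$. The Gaussian Poincaré inequality in the variable $\xi$ gives
$$\mathbb E\big(Y-\mathbb E[Y\mid g']\big)^2\le\mathbb E(\partial_\xi Y)^2\le\gamma^{1-\epsilon}.$$
Take $q=(1-\epsilon)\sqrt\ell$. The event $\{\xi\le-q\}$ is independent of $g'$, so the Cauchy–Schwarz inequality gives
$$\sigma q\le\mathbb E[Y\mid\xi\le-q]\le\langle\bar T,z\rangle+\sqrt{\gamma^{1-\epsilon}/\Phi(-q)}.$$
As $\Phi(-q)=\gamma^{(1-\epsilon)^2+o(1)}$, the last term is at most a fixed positive power of $\gamma$. On the other hand, $v\in V$, $\langle w,z\rangle=1$ and (10) give
$$\langle\bar T,z\rangle\le\sqrt{n/K}+\|v\|\sqrt{1-\sigma^2}.$$
By (13), $\sigma\ge\gamma^{o(1)}$, so both error terms are $o(\sigma)$. Eventually, then, $\sigma<1$ and
$$\|v\|\ge(1-2\epsilon)\frac{\sigma\sqrt\ell}{\sqrt{1-\sigma^2}}.\tag{14}$$

*Combining the components.* From (12), (13) and (14), eventually
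$$\frac{(\sqrt n+\frac12)^2}{(1-3\epsilon)^2\,\ell}\ \ge\ \frac{\kappa^2}{\sigma^2}+\frac{\sigma^2}{1-\sigma^2}\ =\ \kappa^2+\kappa^2\frac{1-\sigma^2}{\sigma^2}+\frac{\sigma^2}{1-\sigma^2}\ \ge\ \kappa^2+2\kappa.$$
As $n\to\infty$ and $\epsilon$ is arbitrary, $\kappa(2+\kappa)\le(1+o(1))\lambda$. Hence $K\le(1+o(1))H$. ∎

It remains to prove the two lemmas.

**Proof of Lemma 10.** Number the given errors $1,\dots,k$. Put $b_j=a_j$ for $j<k$ and $b_k=\sum_{j\ge k}a_j$. These vectors lie in $A$ and sum to $w$. Their norms sum to at most $\sum\alpha_{j,z}=\|w\|^2$.

Consider the $k\times k$ matrix $M_{ij}=\langle\Delta_i,b_j\rangle$. By (6), its off-diagonal entries are nonpositive and
$$(M\mathbf 1)_i=\langle\Delta_i,w\rangle\ge r\|\Delta_i\|>0.$$
Thus $M=\Lambda(\mathrm{Id}-W)$, where $\Lambda$ is a positive diagonal matrix and $W$ is nonnegative with row sums less than $1$. The Neumann series shows that $M^{-1}$ exists and is entrywise nonnegative.

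Define $b_j^*=\sum_i(M^{-1})_{ji}\Delta_i$. These vectors are biorthogonal to the $b_j$, and
$$\|b_j^*\|\le\sum_i(M^{-1})_{ji}\|\Delta_i\|\le\frac1r(M^{-1}M\mathbf 1)_j=\frac1r.\qquad∎$$

**Proof of Lemma 11.** Let $B\subseteq A$ be the cone generated by the linearly independent vectors $b_j$. By Lemma 5, $\delta(B)\le\delta(A)\le n$. Write
$$T_B(x)=\sum_j\theta_j(x)b_j,\qquad s_j(x)=\langle x+T_B(x),b_j\rangle.$$
The coefficients are characterised by $\theta_j\ge0$, $s_j\ge0$ and $\theta_js_j=0$.

We claim that for every $x$ and every $t>0$,
$$s_j(x)<t\quad\Longrightarrow\quad\theta_j(x-tb_j^*)>0.\tag{15}$$
Indeed, suppose that $\theta_j(x-tb_j^*)=0$. Adding $tb_j^*$ to the argument, with the coefficients held fixed, raises $s_j$ by $t$ and changes no other $s_i$. The same coefficients therefore satisfy the characterisation at $x$. So $s_j(x)\ge t$, which proves (15).

Now fix $\tau\ge0$. Let $x=g-\tau\hat w$ and $h=x+T_B(x)$, and put $p_j=\Pr(\theta_j(x)>0)\in(0,1)$. By the Neyman–Pearson lemma, every Borel set $E$ and every vector $y$ satisfy
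$$\Pr(x-y\in E)\le\Phi\big(\Phi^{-1}(\Pr(x\in E))+\|y\|\big).$$
With (15), this gives $\Pr(s_j(x)\ge t)\ge\Phi(Q(p_j)-t/r)$. Integrating over $t>0$,
$$\mathbb E\,s_j(x)\ge r\,\psi(p_j),\qquad\text{where }\ \psi(p)=\int_{-\infty}^{Q(p)}\Phi(t)\,dt.$$

For $\xi\sim\mathcal N(0,1)$ we have $\psi(p)=\mathbb E(Q(p)+\xi)_+\ge Q(p)$. Moreover, $\psi'(p)=-\Phi(Q(p))/\Phi'(Q(p))$ is increasing, because $\Phi/\Phi'$ is increasing and $Q$ is decreasing. So $\psi$ is convex. With $\bar p=\frac1k\sum_jp_j$, Jensen's inequality gives
$$\mathbb E\langle h,\hat w\rangle=\frac1{\|w\|}\sum_j\mathbb E\,s_j(x)\ge\gamma rk\,\psi(\bar p)\ge\gamma rk\,Q(\bar p).\tag{16}$$

The number of positive coefficients $\theta_j(x)$ is almost surely $\mathrm{tr}(-DT_B(x))$. Gaussian integration by parts and the Lipschitz property give
$$k\bar p=\mathbb E\langle-g,T_B(x)\rangle\le\mathbb E\big[\|T_B(g)\|\,(\|T_B(g)\|+\tau)\big]\le n+\tau\sqrt n.\tag{17}$$

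For $\tau=0$ we have $\mathbb E\langle h,\hat w\rangle=\mathbb E\langle T_B(g),\hat w\rangle\le\sqrt n$. Then (16) and (17) give (8).

For (9), take $\tau=n$, so that $\bar p\le2n^{3/2}/k$. The point $g+T_A(g)$ lies in $A^*\subseteq B^*$, and $h$ is the point of $B^*$ nearest to $x$. Hence
$$\|h-g+\tau\hat w\|^2\le\|T_A(g)+\tau\hat w\|^2.$$
Expanding and dropping $\|h-g\|^2$ gives
$$\langle h-g,\hat w\rangle\le\langle T_A(g),\hat w\rangle+\frac{\|T_A(g)\|^2}{2n}.$$
Taking expectations and using (16) proves (9). ∎

## 5. Comparison with Margin Bounds

Theorem 6 depends on the SVM being the exact minimiser, and does not extend to all large margin classifiers. To see this, take $X(k,\kappa,\eta)$ with $\gamma$ small and
$$\eta=2\gamma,\qquad\kappa=1/\ln(1/\gamma),\qquad k=\lceil\gamma^{-3}\rceil.$$
The margin is of order $\gamma$, and Lemma 7(b) with $q^2=2\ln k$ gives $\nu(X)=O(1)$. The classical bound on the expected error is of order $1/(\gamma^2m)$. Theorem 6 gives
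$$O\Big(\frac1{\gamma\ln(1/\gamma)\,m}\Big)$$
for every distribution on $X$.

Now consider the vector $f/\eta+(\beta/\sqrt\kappa)\sum_{i\text{ seen}}e_i$. It gives score $1$ to every training point and score $0$ to every unseen $z_i$. Its margin is of order $\gamma$ as long as $m\le\kappa/\gamma^2$. Under the uniform distribution on $X$, it thus has error near $1$ up to about $\gamma^{-2}/\ln(1/\gamma)$ examples. The SVM reaches any fixed error level after $O(\gamma^{-1}/\ln(1/\gamma))$ examples.

## 6. Conclusion

We have related the error of the SVM to the number of random projections that the data need in order to stay separable. If this number is $n$, projecting first gives error $O(n/m)$. The unprojected SVM has worst case error of order $\min(1,H(n,\gamma)/m)$, even with the best regularisation parameter. The mechanism conjectured by Shi et al. (2012) can therefore give an unbounded improvement. For $m\ge H$, the two worst case rates differ by a factor of order $H/n$, which is $1/(\gamma\sqrt n)$ up to a logarithm.

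Theorem 6 and Lemma 4 hold for any number of classes. The lower bounds and the exact constant are for two classes. All the results concern separable data, classifiers without an offset, and Gaussian projections. We have not treated data that are not separable.

## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014. arXiv:1303.6672.

Balcan, M.-F., Blum, A., and Vempala, S. Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

Bandeira, A. S., Mixon, D. G., and Recht, B. Compressive classification and the rare eclipse problem. In *Compressed Sensing and its Applications*. Birkhäuser, 2017.

Crammer, K. and Singer, Y. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2, 2001.

Grønlund, A., Kamma, L., and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

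Hanneke, S. and Kontorovich, A. Optimality of SVM: novel proofs and tighter bounds. *Theoretical Computer Science*, 796, 2019.

Hanneke, S. and Kontorovich, A. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

Kabán, A. and Durrant, R. J. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Sabato, S., Srebro, N., and Tishby, N. Distribution-dependent sample complexity of large margin learning. *JMLR*, 14, 2013.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. In *ICML*, 2020.

Shi, Q., Shen, C., Hill, R., and van den Hengel, A. Is margin preserved after random projection? In *ICML*, 2012. arXiv:1206.4651.

Simon, J. B., Karkada, D., Ghosh, N., and Belkin, M. More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory. In *ICLR*, 2024.

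Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.

Vapnik, V. and Chapelle, O. Bounds on error expectation for support vector machines. *Neural Computation*, 12, 2000.
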